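\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\pf}{\noindent\textbf{\textit{Proof:}} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Near-Optimal Actuator Saturation: Approximation Schemes for the Largest Safe Reachable Set of a Stable Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable, controllable discrete-time LTI system with $n$ states, spectral radius $\rho$ and rational data, and a finite union of dangerous half-spaces that excludes the origin. We seek constant symmetric actuator limits that keep the dangerous states unreachable and maximize the volume of the true reachable set. We show that a determinant maximization followed by one semidefinite program yields safe limits with at least $(1-\varepsilon)^n$ times the optimal volume. The method is deterministic. For each fixed $\varepsilon$, its running time is polynomial in the input length and $1/(1-\rho)$, with a large exponent depending on $\varepsilon$. It also gives a deterministic polynomial-time $(1+\varepsilon)^n$-approximation of the volume of any rational zonotope, for fixed $\varepsilon$. A second, randomized method runs in time polynomial in the input length and $1/\varepsilon$, however close $\rho$ is to one. With high probability, its limits are safe and achieve $1-\varepsilon$ times the optimal volume.
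\end{abstract}

\section{INTRODUCTION}

An attacker who corrupts the commands of a cyber-physical system must still act through its actuators. Kafash, Giraldo, Murguia, Cardenas and Ruths \cite{source} turned this into a defense: tighten the saturation limits until no input sequence reaches a dangerous state. Tight limits also hinder the operator, so the reachable set should stay as large as safety allows. Their synthesis result \cite[Theorem 2]{source} replaces that set by an invariant ellipsoid and obtains safe limits from Linear Matrix Inequalities (LMIs). Later work adds operational requirements \cite{operators}, input filters \cite{filter} and actuator placement \cite{she}, again through ellipsoids. Invariant ellipsoids can be very conservative \cite{star}, and the design of \cite{source} can retain an arbitrarily small fraction of the best safe volume (Section IV). This paper asks how closely the best safe volume itself can be approached.

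The safety constraints are well understood. They are linear in the limits, with $\ell_1$ norms of impulse responses as coefficients \cite{dahleh}, and the reachable set can be approximated by a finite-horizon zonotope \cite{rakovic}. Two obstacles remain. The horizon grows like $1/(1-\rho)$, which can be exponential in the input length. Also, the volume of a zonotope is \#P-hard to compute \cite{dgh}.

Random walks overcome the second obstacle \cite{dfk,lv}, but deterministic methods are much weaker. For general symmetric convex bodies, a factor $(1+\varepsilon)^n$ can be achieved in exponential time \cite{dv}, and not with polynomially many oracle calls \cite{bf}. For general zonotopes, the best deterministic polynomial-time guarantee we know of is $C^n$ with a fixed $C>1$. It comes from the Lewis ellipsoid \cite{lewis,ball} and leads to a design with guaranteed volume fraction about $e^{-n/2}$ (Remark \ref{rem:base}). Recent deterministic results treat certain perturbations of the cube \cite{barvinok} or zonotopes of fixed dimension \cite{fu}. For the permanent, the step from $C^n$ to $(1+\varepsilon)^n$ was taken in \cite{dj}.

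We make two contributions, both for stable, controllable systems with rational data and dangerous half-spaces that exclude the origin. The main one, Theorem \ref{thm:syn}, is a deterministic LMI design that is always safe and achieves $(1-\varepsilon)^n$ times the optimal volume. This is the loss caused by scaling optimal limits by $1-\varepsilon$. For fixed $\varepsilon$, the running time is polynomial in the input length and $1/(1-\rho)$. To our knowledge, even the resulting estimate for the volume of a single zonotope (Corollary \ref{cor:zon}) is new. The second, Theorem \ref{thm:rand}, uses randomness to remove the dependence on $1/(1-\rho)$ and to reach $1-\varepsilon$ times the optimum. There, both safety and accuracy hold with high probability.

The deterministic design reads off the volume from the energy needed to steer a random walk into the reachable set. For Brownian noise, this is the formula of Bou\'e and Dupuis \cite{bd}. We show that for zonotopes a number of steps \emph{independent of the dimension} suffices, and that the noise in each step need only be four-wise independent. The whole scenario tree then has polynomial size. The idea of replacing a Gaussian by a sum of vectors with bounded independence is taken from Kane's pseudorandom generator \cite{kane}. Our new ingredient is a two-sided second-order estimate that survives dynamic programming with no loss (Lemma \ref{lem:prop}).

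\section{BACKGROUND}

The system and the dangerous set are
\begin{equation}\label{eq:sys}
x_{k+1}=Fx_k+Gu_k,\quad x_1=0,\quad |[u_k]_i|\le w_i\ \ (i=1,\dots,m),\qquad
\mathcal D=\bigcup_{l=1}^{\kappa}\{x\in\R^n: c_l^Tx\ge b_l\}.
\end{equation}
The limits $w\in\R^m$ may not exceed physical limits $\bar w>0$. In the notation of \cite{source}, $\hat\gamma_i=w_i^2$ and $\gamma_i=\bar w_i^2$. Our \emph{standing assumptions} are that $F$ has spectral radius $\rho<1$, that $(F,G)$ is controllable, that every $b_l>0$, and that all data are rational, with total bit length $\ell$.

Let $\mathcal R(w)$ be the set of states reachable at some time, and let $V(w)=\vol\mathcal R(w)$. Call $w$ \emph{safe} if $0\le w\le\bar w$ and $\mathcal R(w)\cap\mathcal D=\emptyset$. The benchmark is
\[
V^*=\sup\{V(w): w\text{ is safe}\}.
\]
Write $g_i$ for the columns of $G$, $\|\cdot\|$ for the Euclidean or spectral norm, and $h_K(c)=\sup_{x\in K}c^Tx$. A \emph{zonotope} is a finite Minkowski sum of segments $[-v_j,v_j]$, and the $v_j$ are its generators. The set $\mathcal R(w)$ is convex, and its closure is $\sum_iw_iZ_i$, where
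\begin{equation}\label{eq:Z}
Z_i=\sum_{k\ge0}[-F^kg_i,F^kg_i],\qquad h_{Z_i}(c)=\sum_{k\ge0}|c^TF^kg_i|,\qquad FZ_i\subseteq Z_i.
\end{equation}

Throughout, $\zeta$ is a standard Gaussian vector in $\R^n$. We need four known inequalities.

\begin{lemma}\label{lem:known}\mbox{}

(i) \cite{talagrand} If a probability measure has finite relative entropy $\mathrm{KL}$ with respect to the law of $\zeta$, then it is the law of some $\zeta'$ coupled with $\zeta$ so that $\E\|\zeta'-\zeta\|^2\le2\,\mathrm{KL}$.

(ii) \cite{hadwiger,mcmullen} If $K=\sum_j[-v_j,v_j]$, then
\[
(2\pi)^{-n/2}\int_{\R^n}e^{-\operatorname{dist}(x,K)^2/2}\,dx\le\exp\Big(\sqrt{2/\pi}\,\sum\nolimits_j\|v_j\|\Big).
\]

(iii) If $K=-K$ is convex and $Y$ is centered Gaussian with covariance $\Gamma\succ0$, then for all $r$,
\[
e^{-r^T\Gamma^{-1}r/2}\Pr(Y\in K)\le\Pr(Y\in K+r)\le\Pr(Y\in K).
\]
The upper bound is Anderson's \cite{anderson}. The lower bound follows by averaging the density at $r+x$ and $r-x$.

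(iv) \cite{barthe} Let $\sum_j\lambda_j\omega_j\omega_j^T=I$, with $\lambda_j>0$ and $\|\omega_j\|=1$. If nonnegative integrable functions satisfy $f(\sum_j\lambda_jt_j\omega_j)\ge\prod_jf_j(t_j)^{\lambda_j}$ for all real $t_j$, then $\int_{\R^n}f\ge\prod_j(\int_\R f_j)^{\lambda_j}$.
\end{lemma}

We also fix a list $\Omega$ of at most $(2n)^4$ vectors in $\{-1,1\}^n$ such that a uniformly chosen entry $\xi$ has unbiased, four-wise independent coordinates. Such a list can be built in polynomial time \cite{abi}.

Finally, we use the ellipsoid method in its standard form \cite{gls}. Suppose a convex body has a polynomial-time membership test, and we are given an inscribed ball and an enclosing ball. Then a linear function can be optimized over it in time polynomial in the bit lengths of the data, of the balls and of the additive tolerance. A small move toward the center of the inner ball makes the rational output exactly feasible.

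\section{RESULTS}

We first reduce the problem to finitely many generators. For $0<\theta<1/3$, a \emph{$\theta$-model} is a family of zonotopes $Z_i'$ with rational generators such that $(1-\theta)Z_i\subseteq Z_i'\subseteq Z_i$. Given a model, put $Z'(w)=\sum_iw_iZ_i'$, $V'(w)=\vol Z'(w)$ and
\begin{equation}\label{eq:P}
\cP=\Big\{w:\ 0\le w\le\bar w,\ \ \sum\nolimits_iw_ih_{Z_i'}(c_l)\le(1-2\theta)b_l\ \text{ for all }l\Big\}.
\end{equation}
Let $r_k(z)$ be the remainder of $z^k$ modulo the characteristic polynomial of $F$, so that $F^k=r_k(F)$. Let $\|r_k\|_1$ be the sum of the absolute values of its coefficients. Part (b) below adapts the scaling argument of \cite{rakovic}.

\begin{lemma}\label{lem:model}\mbox{}

(a) For any $\theta$-model, every $w\in\cP$ is safe, $V\ge V'$, and $\max_\cP V'\ge(1-3\theta)^nV^*$.

(b) If $\|r_T\|_1\le\theta$, then the first $T$ terms of the sums $Z_i$ form a $\theta$-model. Moreover,
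\begin{equation}\label{eq:rem}
\|r_k\|_1\le\Big(\frac4{1-\rho}\Big)^n\Big(\frac{1+\rho}2\Big)^k\qquad(k\ge0).
\end{equation}
\end{lemma}

\pf (a) If $w\in\cP$, then $h_{\mathcal R(w)}(c_l)\le\frac{1-2\theta}{1-\theta}b_l<b_l$, so $w$ is safe. If $w$ is safe, then $h_{\mathcal R(w)}(c_l)\le b_l$, so $(1-2\theta)w\in\cP$. The volume claims follow from $(1-\theta)^nV\le V'\le V$ and homogeneity.

(b) By \eqref{eq:Z}, $F^TZ_i=r_T(F)Z_i\subseteq\theta Z_i$, where $F^T$ is the $T$-th power. The set $F^TZ_i$ is exactly the omitted tail, so $h_{Z_i}\le h_{Z_i'}+\theta h_{Z_i}$.

For \eqref{eq:rem}, write $r_k$ in Newton form at the eigenvalues $z_1,\dots,z_n$. For $j\le k$, the coefficient of $\prod_{i\le j}(z-z_i)$ is the sum of all $\binom kj$ monomials of degree $k-j$ in $z_1,\dots,z_{j+1}$. For $j>k$ it is zero. With $\sigma=(1-\rho)/2$, this gives
$\|r_k\|_1\le\sum_{j\le\min(k,n-1)}\binom kj\rho^{k-j}2^j\le(2/\sigma)^n(\rho+\sigma)^k$. \qed

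\medskip
Next we develop the tool that removes randomness. Fix an integer $L\ge1$ and numbers $\eta=1/L$, $s\in(0,1]$ and $\Delta\ge0$. Define
\[
\cA f(x)=\E f(x+\sqrt\eta\,\xi),\qquad
\cQ f(x)=\min_p\Big[f(x+p)+\frac{\|p\|^2}{2\eta}\Big],\qquad
\cG f(x)=-\ln\E e^{-f(x+\sqrt\eta\,\zeta)}.
\]
These operators preserve order and commute with adding constants, so they do not increase uniform distances. Also, $\cG^Lf(0)=-\ln\E e^{-f(\zeta)}$.

Call a random vector $Y$ \emph{flat} if, for all $a\in\R^n$,
\[
\E\,a^TY=\E(a^TY)^3=0,\qquad \E(a^TY)^4\le3\eta^2\|a\|^4.
\]
Both $\sqrt\eta\,\xi$ and $\sqrt\eta\,\zeta$ are flat and have covariance $\eta I$. If $Y$ is flat and $\|R\|\le1$, then $RY$ is flat.

For a differentiable convex $f:\R^n\to\R$, let $f_x(h)=f(x+h)-f(x)-\nabla f(x)^Th$, and let $f_x^*$ be its convex conjugate. Both are nonnegative. Call $f$ \emph{regular} if for every $x$ there is a symmetric matrix $H$ with $0\preceq H\preceq I/s$ such that every flat $Y$ satisfies
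\begin{equation}\label{eq:reg}
\E f_x(Y)\le\tfrac12\E\,Y^THY+\Delta,\qquad \E f_x^*(HY)\le\tfrac12\E\,Y^THY+\Delta.
\end{equation}

\begin{lemma}\label{lem:prop}
If $f$ is regular, then $\cA f$ and $\cQ f$ are regular with the same $s$ and $\Delta$, and
\[
\big|(\cQ\cA)^Lf(0)+\ln\E e^{-f(\zeta)}\big|\le L\Big(2\Delta+\frac{n\eta^2}{2s^2}\Big).
\]
\end{lemma}

\pf \emph{Averaging.} The function $(\cA f)_x$ is the average of the functions $f_{x+\sqrt\eta\xi}$. Let $H$ be the average of their matrices $H_\xi$. A supremum of an average is at most the average of the suprema, so $(\cA f)_x^*(Hh)$ is at most the average of $f^*_{x+\sqrt\eta\xi}(H_\xi h)$. Both parts of \eqref{eq:reg} follow.

\emph{Minimization.} Fix $x$, and let $y$ minimize $f(y)+\|y-x\|^2/(2\eta)$. The Moreau envelope $\cQ f$ is convex and differentiable, with $\nabla\cQ f(x)=\nabla f(y)=(x-y)/\eta$. Expanding the square gives
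\[
(\cQ f)_x=\cQ(f_y),\qquad\text{hence}\qquad(\cQ f)_x^*=f_y^*+\tfrac\eta2\|\cdot\|^2.
\]
Let $H$ be the matrix of $f$ at $y$. Put $R=(I+\eta H)^{-1}$ and $H'=HR$. Then $0\preceq H'\preceq I/s$, $I-R=\eta HR$, and $H'=RHR+\eta RH^2R$. We have
\[
(\cQ f)_x(Y)\le f_y(RY)+\tfrac\eta2\|HRY\|^2,\qquad
(\cQ f)_x^*(H'Y)=f_y^*(HRY)+\tfrac\eta2\|HRY\|^2.
\]
Since $RY$ is flat, both expectations are at most $\frac12\E\,Y^TH'Y+\Delta$.

\emph{One step.} Keep $x$, $y$ and $H$ as above. For every $h$,
\[
f(y+h)+\frac{\|y+h-x\|^2}{2\eta}=\cQ f(x)+f_y(h)+\frac{\|h\|^2}{2\eta}.
\]
This identity and $\E\xi=0$ give $\cQ\cA f(x)=\cQ f(x)+D_1$ and $\cG f(x)=\cQ f(x)+D_2$, where
\[
D_1=\min_h\Big[\E f_y(h+\sqrt\eta\,\xi)+\frac{\|h\|^2}{2\eta}\Big],\qquad D_2=-\ln\E e^{-f_y(\sqrt\eta\,\zeta)}.
\]
Put $D_0=\frac\eta2\tr H$. Taking $h=0$ in $D_1$ and applying Jensen's inequality to $D_2$ shows that both are at most $D_0+\Delta$. By the Fenchel--Young inequality and \eqref{eq:reg}, for every $h$,
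\[
\E f_y(h+\sqrt\eta\,\xi)\ge\E\big[(\sqrt\eta H\xi)^T(h+\sqrt\eta\,\xi)\big]-\E f_y^*(\sqrt\eta H\xi)\ge D_0-\Delta.
\]
Thus $D_1\ge D_0-\Delta$.

For $D_2$ we use transport, as is common in free-energy estimates \cite{augeri}. Let $\zeta'$ have density proportional to $e^{-f_y(\sqrt\eta\,\cdot)}$ with respect to the law of $\zeta$. This density is bounded, and $D_2=\E f_y(\sqrt\eta\,\zeta')+\mathrm{KL}$. With the coupling of Lemma \ref{lem:known}(i),
\begin{align*}
D_2&\ge\eta\,\E\,\zeta^TH\zeta'-\E f_y^*(\sqrt\eta H\zeta)+\tfrac12\E\|\zeta'-\zeta\|^2\\
&\ge D_0-\Delta+\E\big[\eta\,\zeta^TH(\zeta'-\zeta)+\tfrac12\|\zeta'-\zeta\|^2\big]
\ \ge\ D_0-\Delta-\tfrac12\eta^2\tr H^2.
\end{align*}
Therefore $\|\cQ\cA f-\cG f\|_\infty\le2\Delta+n\eta^2/(2s^2)$.

\emph{All steps.} Each $(\cQ\cA)^tf$ is regular, so the one-step bound holds for it. Apply $\cG^{L-t-1}$ to the two functions being compared, and sum over $t=0,\dots,L-1$. \qed

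\medskip
The next lemma supplies a regular function to start from. It uses the fact that the support function of a zonotope is a sum of functions of one linear form each.

\begin{lemma}\label{lem:base}
Let $\alpha_j\ge0$, $\|d_j\|\le1$, $\mu=\sum_j\alpha_j$, and
\[
\Psi(y)=\frac s2\|y\|^2+\sum_j\alpha_j\varphi(d_j^Ty),\qquad\varphi(t)=\sqrt{1+t^2}+\frac s2t^2.
\]
Then $f=\Psi^*$ is regular with $\Delta=3\mu\eta^2/(4s^5)$.
\end{lemma}

\pf We have $\varphi''\ge s$, $|\varphi'''|\le1$ and $|\varphi''''|\le3$. Fix $t$, and put $k_2=\varphi''(t)$ and $k_3=\varphi'''(t)$. Taylor's theorem gives
\begin{equation}\label{eq:t1}
\big|\varphi_t(a)-k_2a^2/2-k_3a^3/6\big|\le a^4/8,\qquad|\varphi_t'(a)-k_2a|\le a^2/2.
\end{equation}
Strong convexity gives $\varphi_t(b)\ge\varphi_t(a)+\varphi_t'(a)(b-a)+s(b-a)^2/2$ for all $b$. Hence
\begin{equation}\label{eq:t2}
\varphi_t^*(k_2a)\le k_2a^2-\varphi_t(a)+\frac{(k_2a-\varphi_t'(a))^2}{2s}\le\frac{k_2a^2}2-\frac{k_3a^3}6+\frac{a^4}{4s}.
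\end{equation}

Since $\Psi$ is strongly convex, $f$ is finite and differentiable. Given $x$, set $y=\nabla f(x)$, $t_j=d_j^Ty$ and $H=(\nabla^2\Psi(y))^{-1}\preceq I/s$. Then $f_x^*=\Psi_y$. For a flat $Y$, put $A_j=d_j^THY$. Then
\[
\E A_j^3=0,\qquad\E A_j^4\le3\eta^2/s^4,\qquad Y=sHY+\sum_j\alpha_j\varphi''(t_j)A_jd_j.
\]
We now have
\begin{align*}
f_x^*(HY)&=\frac s2\|HY\|^2+\sum_j\alpha_j\varphi_{t_j}(A_j),\\
f_x(Y)=\Psi_y^*(Y)&\le\frac s2\|HY\|^2+\sum_j\alpha_j\varphi_{t_j}^*\big(\varphi''(t_j)A_j\big).
\end{align*}
The inequality comes from substituting the formula for $Y$ and maximizing term by term. Insert \eqref{eq:t1} and \eqref{eq:t2}. In both lines, the quadratic terms add up to $\frac12Y^THY$, the cubic terms have mean zero, and the quartic terms have mean at most $3\mu\eta^2/(4s^5)$. \qed

\subsection{Analysis}

We now estimate $V'$ on all of $\cP$ by one family of LMIs. List the nonzero generators of the $Z_i'$ as $v_1,\dots,v_N$, and write $w_{(j)}=w_i$ when $v_j$ belongs to $Z_i'$. This subsection uses only two facts: the $v_j$ span $\R^n$, and $\cP$ is a bounded, full-dimensional rational polytope in the nonnegative orthant.

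First we choose coordinates that suit every $w\in\cP$ at once. We use Lewis's extremal problem \cite{lewis}, with $w$ as an additional variable:
\begin{equation}\label{eq:det}
D=\max\Big\{|\det X|:\ X=\sum\nolimits_jv_jy_j^T,\ \ \|y_j\|\le w_{(j)},\ \ w\in\cP\Big\}.
\end{equation}
The feasible matrices form a convex set, invariant under right multiplication by orthogonal matrices. By polar decomposition, some optimal $X$ is symmetric positive definite. Also, $\det X\ge\det X_s$ whenever $X_s=(X+X^T)/2\succ0$. So it suffices to maximize the concave function $(\det X_s)^{1/n}$ subject to $X_s\succeq0$. The variables are bounded. An interior $w$, with $y_j$ a small multiple of $v_j$, is a strictly feasible point of polynomial bit length. The ellipsoid method therefore finds in polynomial time a rational feasible pair $(w^0,X)$ with $|\det X|\ge D/2$. Fix this pair.

\begin{lemma}\label{lem:pos}\mbox{}

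(a) For every $w\in\cP$, $\sum_jw_{(j)}\|X^{-1}v_j\|\le5n$.

(b) We have $X^{-1}Z'(w^0)=CK_0$, where $\|C^{-1}\|\le3$ and $K_0=\sum_j\lambda_j[-\omega_j,\omega_j]$, with $\lambda_j\ge0$, $\|\omega_j\|=1$ and $\sum_j\lambda_j\omega_j\omega_j^T=I$.
\end{lemma}

\pf (a) Take $y_j=w_{(j)}X^{-1}v_j/\|X^{-1}v_j\|$. This gives a feasible $X'$ such that $W=X^{-1}X'$ is positive semidefinite and $\tr W$ is the sum in question. Since $(nX+X')/(n+1)$ is feasible,
\[
2\ge\det\frac{nI+W}{n+1}\ge e^{-1}\Big(1+\frac{\tr W}n\Big).
\]
Hence $\tr W\le(2e-1)n\le5n$.

(b) Let $X_0$ maximize $|\det|$ with $w$ fixed at $w^0$. First-order optimality gives $\tr(X_0^{-1}X')\le n$ for every $X'$ feasible with $w^0$, with equality at $X'=X_0$. So the vectors representing $X_0$ maximize $\sum_jy_j^TX_0^{-1}v_j$. They must be $y_j=w^0_{(j)}\omega_j$, where $\omega_j$ is the unit vector along $X_0^{-1}v_j$. With $\lambda_j=w^0_{(j)}\|X_0^{-1}v_j\|$, we get $I=X_0^{-1}X_0=\sum_j\lambda_j\omega_j\omega_j^T$ and $K_0=X_0^{-1}Z'(w^0)$.

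Put $C=X^{-1}X_0$. Taking $X'=XO$ over all orthogonal $O$ shows that the singular values $\sigma_i$ of $C^{-1}$ have sum at most $n$. Their product is at least $1/2$. Thus $\sum_i(\sigma_i-1-\ln\sigma_i)\le\ln2$. Each term is nonnegative and $2-\ln3>\ln2$, so every $\sigma_i\le3$. \qed

\begin{remark}\label{rem:base}
The classical estimate already gives a guarantee for $w^0$. We have $\vol K_0=2^n\sum_{|S|=n}\lambda^S|\det\omega_S|$, where $\lambda^S=\prod_{j\in S}\lambda_j$. Here $|\det\omega_S|\le1$, $\sum_S\lambda^S(\det\omega_S)^2=1$ and $\sum_S\lambda^S\le n^n/n!$. So $1\le2^{-n}\vol K_0\le e^{n/2}$. The same holds for any $w$ with $V'(w)>0$, and therefore $V'(w^0)\ge\frac12e^{-n/2}\max_\cP V'$. The program below replaces the base $e^{-1/2}$ by any constant below one.
\end{remark}

Let $\varepsilon\le1/10$ be the reciprocal of an integer, and set
\[
k_0=\lceil30\,\varepsilon^{-5/2}\rceil,\qquad s=k_0^{-2},\qquad L=k_0^{10},\qquad\eta=1/L=s^5.
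\]
Put $B=\frac\varepsilon{10}X^{-1}$ and $a_j=Bv_j$. Choose rational $\nu_j\in[\|a_j\|,2\|a_j\|]$, and define
\[
M(w)=\sum_j\frac{w_{(j)}}{\nu_j}a_ja_j^T,\qquad\Sigma(w)=s\big(I+M(w)\big),\qquad\mu(w)=\sum_jw_{(j)}\nu_j.
\]
By Lemma \ref{lem:pos}(a),
\begin{equation}\label{eq:mu}
\tr M(w)\le\mu(w)\le\varepsilon n\qquad(w\in\cP).
\end{equation}

A \emph{scenario} is a sequence $\boldsymbol\xi=(\xi_1,\dots,\xi_L)\in\Omega^L$. Introduce a vector variable $p(\boldsymbol\xi_{<t})\in\R^n$ for each prefix $\boldsymbol\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$, $1\le t\le L$. Introduce scalar variables $q_j(\boldsymbol\xi)$ and $\tau(\boldsymbol\xi)$ for each scenario. Let $J(w)$ be the value of
\begin{equation}\label{eq:sdp}
\left\{\begin{aligned}
&\min_{p,q,\tau}\ \frac1{|\Omega|^L}\sum_{\boldsymbol\xi}\Big[\tau(\boldsymbol\xi)+\frac L2\sum_{t=1}^L\|p(\boldsymbol\xi_{<t})\|^2\Big],\\
&\text{s.t. }\ |q_j(\boldsymbol\xi)|\le w_{(j)},\quad
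\begin{bmatrix}\Sigma(w)&r(\boldsymbol\xi)\\ r(\boldsymbol\xi)^T&2\tau(\boldsymbol\xi)\end{bmatrix}\succeq0\quad\text{for all }j,\boldsymbol\xi,\\
&\text{where }\ r(\boldsymbol\xi)=\sum_{t=1}^L\Big(p(\boldsymbol\xi_{<t})+\frac{\xi_t}{\sqrt L}\Big)-\sum_jq_j(\boldsymbol\xi)a_j.
\end{aligned}\right.
\end{equation}
The data are rational, the objective is convex quadratic, and the constraints are LMIs jointly in $(w,p,q,\tau)$.

\begin{theorem}\label{thm:ana}
Let $\Phi(w)=(2\pi)^{n/2}e^{-J(w)}/|\det B|$. For every $w\in\cP$,
\[
e^{-4\varepsilon n}\,V'(w)\le\Phi(w)\le e^{5\varepsilon n}\,V'(w+\varepsilon w^0).
\]
\end{theorem}

\pf Fix $w$ and omit it from $M$, $\Sigma$ and $\mu$. Put $K=BZ'(w)$ and $K_1=\varepsilon BZ'(w^0)$, and define
\[
U(x)=\min_{z\in K}\tfrac12(x-z)^T\Sigma^{-1}(x-z),\qquad
\mathcal I=\int e^{-U(x)-\|x\|^2/2}dx=(2\pi)^{n/2}\,\E e^{-U(\zeta)}.
\]
Since $K+K_1=BZ'(w+\varepsilon w^0)$, it suffices to prove
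\begin{equation}\label{eq:three}
\big|J(w)+\ln\E e^{-U(\zeta)}\big|\le3\varepsilon n,\qquad
\mathcal I\ge e^{-\varepsilon n}\vol K,\qquad
\mathcal I\le e^{2\varepsilon n}\vol(K+K_1).
\end{equation}

\emph{First inequality.} By the Schur complement, minimizing over $q$ and $\tau$ in \eqref{eq:sdp} leaves the terminal cost $U$. Backward induction over the prefixes then gives $J(w)=(\cQ\cA)^LU(0)$.

Apply Lemma \ref{lem:base} with $\alpha_j=w_{(j)}\nu_j$ and $d_j=a_j/\nu_j$. The conjugate of $U$ is
\[
U^*(y)=h_K(y)+\tfrac12y^T\Sigma y=\frac s2\|y\|^2+\sum_j\alpha_j\Big(|d_j^Ty|+\frac s2(d_j^Ty)^2\Big).
\]
So $U^*\le\Psi\le U^*+\mu$, and hence $U-\mu\le\Psi^*\le U$. Replacing $U$ by $\Psi^*$ lowers each of $(\cQ\cA)^LU(0)$ and $\cG^LU(0)$ by an amount in $[0,\mu]$. By Lemma \ref{lem:prop} and \eqref{eq:mu}, the error is at most
\[
\mu+L\Big(\frac{3\mu\eta^2}{2s^5}+\frac{n\eta^2}{2s^2}\Big)=\frac52\mu+\frac{ns^3}2\le3\varepsilon n.
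\]

\emph{Second inequality.} Let $\bar x$ be the point of $K$ nearest to $x$. For $z\in K$ we have $\|x-z\|^2\ge\|x-\bar x\|^2+\|\bar x-z\|^2$. Lemma \ref{lem:known}(iii) and the fact that $U=0$ on $K$ give
\[
\int_Ke^{-\|x-z\|^2/2}dz\le e^{-\operatorname{dist}(x,K)^2/2}\int_Ke^{-\|z\|^2/2}dz\le e^{-\operatorname{dist}(x,K)^2/2}\,\mathcal I.
\]
Integrating over $x$ and using Lemma \ref{lem:known}(ii) yields $\vol K\le e^\mu\mathcal I\le e^{\varepsilon n}\mathcal I$.

\emph{Third inequality.} Take $C$ and $K_0$ from Lemma \ref{lem:pos}(b). Let $Y$ be centered Gaussian with covariance $\Gamma=s(9CC^T+M)\succeq\Sigma$. If $z\in K$ attains $U(x)$, Lemma \ref{lem:known}(iii) gives
\[
\Pr(x-Y\in K+K_1)\ge\Pr(Y\in K_1+x-z)\ge e^{-U(x)}\Pr(Y\in K_1).
\]
Integration over $x$ shows that $\vol(K+K_1)\ge\mathcal I\,\Pr(Y\in K_1)$. It remains to bound this probability.

We have $K_1=(\varepsilon^2/10)CK_0$. So $Y\in K_1$ exactly when $Y'=C^{-1}Y/(3\sqrt s)$ lies in $\beta K_0$, where $\beta=\varepsilon^2k_0/30\ge\varepsilon^{-1/2}$. The covariance of $Y'$ is $I+M'$, where $M'=C^{-1}MC^{-T}/9\succeq0$ has trace at most $\mu$. Thus the density of $Y'$ is everywhere at least $e^{-\mu/2}$ times that of $\zeta$.

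If $x=\sum_j\lambda_jt_j\omega_j$, the Cauchy--Schwarz inequality gives $\|x\|^2\le\sum_j\lambda_jt_j^2$. Also, $\sum_j\lambda_j=n$. After dropping the zero weights, Lemma \ref{lem:known}(iv) therefore applies to the standard Gaussian densities restricted to $\beta K_0$ and to $[-\beta,\beta]$. With Chebyshev's inequality, it gives $\Pr(\zeta\in\beta K_0)\ge(1-\beta^{-2})^n$. Hence
\[
\Pr(Y\in K_1)\ge e^{-\varepsilon n/2}(1-\varepsilon)^n\ge e^{-2\varepsilon n},
\]
which completes \eqref{eq:three}. \qed

\medskip
Program \eqref{eq:sdp} has at most $(2n)^{4L}$ scenarios, and $L=O(\varepsilon^{-25})$. The choice $p=q=0$ allows the cost $n/(2s)$. So all variables can be confined to a box whose bit length is polynomial in the size of the program, without changing the optimum. Taking $w>0$, $p=q=0$ and large $\tau$ gives a strictly feasible point. When $w$ is a variable, we take it in the interior of $\cP$. The ellipsoid method thus solves \eqref{eq:sdp} to additive error $\varepsilon n$ in time polynomial in its size, either for fixed $w>0$ or jointly over $w\in\cP$.

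\begin{corollary}\label{cor:zon}
Let $0<\varepsilon<1$. Given rational generators, of total bit length $\ell$, of a zonotope in $\R^n$, its volume can be approximated within a factor $(1+\varepsilon)^n$ in deterministic time $(2n)^{O(\varepsilon^{-25})}\operatorname{poly}(\ell)$.
\end{corollary}

\pf If the generators do not span $\R^n$, the volume is zero. Otherwise take $m=1$ and $\cP=[0,1]$. Theorem \ref{thm:ana} gives $e^{-4\varepsilon n}\le\Phi(1)/V'(1)\le e^{6\varepsilon n}$. Compute $J(1)$ to within $\varepsilon n$, and rescale $\varepsilon$ by a constant. \qed

\subsection{Synthesis}

Since \eqref{eq:sdp} is jointly convex, the limits can be optimized within it. The upper bound in Theorem \ref{thm:ana} involves $w+\varepsilon w^0$, so we mix a small amount of $w^0$ into the result.

\begin{theorem}\label{thm:syn}
Consider \eqref{eq:sys} under the standing assumptions, and let $\varepsilon\le1/10$ be the reciprocal of an integer. Use the $\varepsilon$-model of Lemma \ref{lem:model}(b), with the least admissible $T$. Minimize \eqref{eq:sdp} jointly over $(p,q,\tau)$ and $w\in\cP$ to additive error $\varepsilon n$, and let $\tilde w$ be the resulting limits. Then
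\[
\hat w=\frac{\tilde w+\varepsilon w^0}{1+\varepsilon}
\]
is safe, and
\[
\vol\mathcal R(\hat w)\ge e^{-15\varepsilon n}\,V^*.
\]
The whole computation is deterministic and takes time $(2n)^{O(\varepsilon^{-25})}\operatorname{poly}\big(\ell,\frac1{1-\rho}\big)$.
\end{theorem}

\pf By convexity $\hat w\in\cP$, so $\hat w$ is safe by Lemma \ref{lem:model}(a). We have $J(\tilde w)\le\min_\cP J+\varepsilon n$. Using both sides of Theorem \ref{thm:ana},
\[
V(\hat w)\ge\frac{V'(\tilde w+\varepsilon w^0)}{(1+\varepsilon)^n}\ge e^{-6\varepsilon n}\Phi(\tilde w)\ge e^{-7\varepsilon n}\max_\cP\Phi\ge e^{-11\varepsilon n}\max_\cP V'.
\]
Lemma \ref{lem:model}(a) and $1-3\varepsilon\ge e^{-4\varepsilon}$ give the volume bound.

By \eqref{eq:rem}, $T=O\big(\frac1{1-\rho}(n\ln\frac4{1-\rho}+\ln\frac1\varepsilon)\big)$. It is found by computing $r_0,r_1,\dots$ exactly. There are at most $mT$ generators, each of bit length polynomial in $\ell$ and $T$. The costs of solving \eqref{eq:det} and \eqref{eq:sdp} were bounded above. \qed

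\medskip
Rescaling $\varepsilon$ gives the factor $(1-\varepsilon)^n$ announced in the introduction.

For very lightly damped systems, the horizon $T$ is too long to enumerate, but it can be sampled. The next proof adapts three known ideas: pointwise bounds in shift-invariant spaces and the sampling rules they lead to \cite{be,avron}, random approximation of zonoids \cite{schechtman}, and optimization by sampling a power of the objective \cite{kv}.

\begin{theorem}\label{thm:rand}
Consider \eqref{eq:sys} under the standing assumptions, and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm with running time $\operatorname{poly}(\ell,1/\varepsilon,\ln(1/\delta))$ whose output $\hat w$, with probability at least $1-\delta$, is safe and satisfies $\vol\mathcal R(\hat w)\ge(1-\varepsilon)V^*$.
\end{theorem}

\pf We may assume that $1/\varepsilon$ is an integer. Put $\theta=\varepsilon/(9n)$ and $\vartheta=\theta/9$. We build a $\theta$-model of polynomial size and then optimize over it.

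\emph{Horizon.} The eigenvalues of $I-F\otimes F$ are nonzero, have modulus at most $2$, and include $1-\rho^2$. So $1-\rho\ge2^{-n^2}|\det(I-F\otimes F)|\ge2^{-\operatorname{poly}(\ell)}$. By \eqref{eq:rem}, we can compute a polynomially bounded $\Lambda$ such that $T=2^\Lambda-1$ satisfies $\|r_T\|_1\le\vartheta$.

\emph{Size of one term.} Fix $g=g_i\ne0$ and $h=h_{Z_i}$. The sequences $(c^TF^kg)_{k\ge0}$ form a shift-invariant subspace of $\ell_1$ of dimension at most $n$. Let $\sigma_k$ be the norm of evaluation at time $k$ on this subspace. The left shift is a contraction, so $\sigma_{k+1}\le\sigma_k$. Take an Auerbach basis $f^1,f^2,\dots$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $\sigma_k\le\sum_j|f^j_k|$, so $\sum_k\sigma_k\le n$. Consequently
\begin{equation}\label{eq:sens}
|c^TF^kg|\le\frac n{k+1}\,h(c)\qquad\text{for all }c,k.
\end{equation}

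\emph{Sampling times.} For each $j<\Lambda$, draw $S$ independent uniform times $k$ from $\{2^j-1,\dots,2^{j+1}-2\}$, and take the generators $(2^j/S)F^kg$. Let $h'$ be the support function of the resulting zonotope. Suppose $h(c)=1$. Then $\E h'(c)\in[1-\vartheta,1]$, and by \eqref{eq:sens}, $h'(c)$ is a sum of $\Lambda S$ independent terms in $[0,n/S]$. Hoeffding's inequality gives $h'(c)\in[1-2\vartheta,1+\vartheta]$, except with probability at most $2\exp(-2\vartheta^2S/(\Lambda n^2))$.

Modulo its kernel, on which $h'$ also vanishes, $h$ is a norm. Its unit sphere has a $\vartheta$-net of at most $(3/\vartheta)^n$ points. A polynomial $S$ makes the estimate hold on the nets of all actuators, with probability at least $1-\delta/3$. The triangle inequality then gives $h'\le\frac{1+\vartheta}{1-\vartheta}h\le(1+3\vartheta)h$, and in turn $h'\ge(1-4\vartheta)h$.

\emph{Precision.} Replace each sampled $F^kg$ by $\tilde r_k(F)g$, where $\tilde r_k$ is rational and $\|\tilde r_k-r_k\|_1\le\vartheta/T$. The weights $2^j/S$ add up to $T$, so $h'$ changes by at most $\vartheta h$. Repeated squaring computes $r_k$ with $O(\Lambda)$ multiplications modulo the characteristic polynomial. By \eqref{eq:rem}, all exact intermediate results have norm at most $2^{\operatorname{poly}(\ell)}$. Each multiplication therefore amplifies errors below one by at most $2^{\operatorname{poly}(\ell)}$, and polynomially many bits suffice. We now have $(1-5\vartheta)h\le h'\le(1+4\vartheta)h$. Dividing the generators by $1+4\vartheta$ gives a $\theta$-model.

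\emph{Optimization.} Let $d=\lceil6(m+\ln(3/\delta))/\varepsilon\rceil$, and consider the convex polytope
\[
\{(w,z_1,\dots,z_d):\ w\in\cP,\ z_1,\dots,z_d\in Z'(w)\}.
\]
Membership is a linear program, and inner and outer balls of polynomial bit length can be computed. A point within total variation distance $\delta/3$ of uniform can therefore be generated in polynomial time, to any polynomial number of bits \cite{dfk,lv}.

Under the uniform law, $w$ has density proportional to $f=(V'/\max_\cP V')^d$ on $\cP$. This function is log-concave by the Brunn--Minkowski inequality. If $w^*$ is a maximizer, then $f((w+w^*)/2)\ge f(w)^{1/2}$, so $\int f^{1/2}\le2^m\int f$. It follows that
\[
\Pr\big(V'(w)\le e^{-\varepsilon/3}\max\nolimits_\cP V'\big)\le2^me^{-d\varepsilon/6}\le\delta/3.
\]
Round $w$ down to polynomially many bits to obtain $\hat w\in\cP$. The function $V'$ has Lipschitz constant $2^{\operatorname{poly}}$ on $\cP$ and maximum at least $2^{-\operatorname{poly}}$, so the loss can be kept below $(\varepsilon/3)\max_\cP V'$. By Lemma \ref{lem:model}(a), with probability at least $1-\delta$ the output is safe and $V(\hat w)\ge(1-2\varepsilon/3)(1-3\theta)^nV^*\ge(1-\varepsilon)V^*$. \qed

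\section{ILLUSTRATIVE EXAMPLES}

Two systems show that the program of \cite[Theorem 2]{source} has no comparable guarantee, whatever its parameter $a\in(0,1)$ or its objective. After a Schur complement, its constraints on the ellipsoid matrix $Y\succ0$ include
\begin{equation}\label{eq:old}
Y\succeq\frac1aFYF^T+\frac1{1-a}G\operatorname{diag}(w_i^2)G^T,\qquad c_l^TYc_l\le\frac{b_l^2}m,
\end{equation}
with all $w_i>0$. In both examples, $G=I$ and $\bar w_i=1$.

First let $F=0$ and $\mathcal D=\bigcup_{i=1}^n\{x:[x]_i\ge1\}$. Every $w$ with entries below one is safe, so $V^*=2^n$. The constraints \eqref{eq:old} force $w_i^2\le1/n$. They therefore retain at most the fraction $n^{-n/2}$ of the optimal volume, while Theorem \ref{thm:syn} retains at least $e^{-15\varepsilon n}$.

Now let $F=\operatorname{diag}(0,\rho)$ and $\mathcal D=\{x:[x]_1\ge1\}$. Then $V(w)=4w_1w_2/(1-\rho)$ and $V^*=4/(1-\rho)$. The second diagonal entry of \eqref{eq:old} forces $a>\rho^2$, and the first then forces $w_1^2\le(1-\rho^2)/2$. The retained fraction is at most $\sqrt{(1-\rho^2)/2}$. It tends to zero as $\rho\to1$, although the slow mode has no bearing on safety. The volume guarantees of Theorems \ref{thm:syn} and \ref{thm:rand} do not depend on $\rho$.

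\section{CONCLUSION}

For stable, controllable LTI systems with dangerous half-spaces, saturation limits can be designed with a guarantee on the volume of the true reachable set. A deterministic LMI design is always safe and comes within $(1-\varepsilon)^n$ of the optimum. For fixed $\varepsilon$, its running time is polynomial in the input length and $1/(1-\rho)$. A randomized design is safe and within $1-\varepsilon$ of the optimum with high probability, in fully polynomial time.

The exponent $O(\varepsilon^{-25})$ has not been optimized, and the deterministic program is far too large for practical use as it stands. We leave open whether its running time can be made polynomial in $1/\varepsilon$, and whether the dependence on $1/(1-\rho)$ can be removed without randomness.

\end{document}
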